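# Hierarchical Aggregation Is Nearly Bayes-Optimal for Sequential Sampling with Categorical Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian ranking and selection when each alternative is a vector of $D$ categorical attributes and only a small fraction of the alternatives can be measured. The prior is any normal random-effects model, with interactions of every order and no nested structure. We prove that a hierarchy of aggregation functions can nevertheless replace the covariance matrix. For a large budget $N$ and at least $N$ categories per attribute, the Bayes-optimal value lies between $1-o(1)$ and $14$ times $\Lambda\sqrt{2\log N}$, where $\Lambda$ is an explicit maximum over orderings of the attributes. The factor depends neither on $D$ nor on the prior. The lower value is attained by a policy that is given no covariance and no hierarchy: it learns an ordering and then fixes one attribute at a time. For budgets polynomial in $D$, and with the ordering given, we prove the same comparison up to a factor $O(\log^{3/2}D)$. With $q<N$ categories, both comparisons lose a further factor $\sqrt{\log N/\log q}$, and we show that this loss can occur.

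**Keywords:** ranking and selection, Bayesian optimization, hierarchical aggregation, categorical attributes, query complexity

## 1. Introduction

Suppose that we must choose among alternatives $x=(x_1,\dots,x_D)$ described by categorical attributes, such as the substituents at the sites of a molecule. The values $\theta_x$ are unknown, and we may take $N$ noisy measurements before choosing. When $N$ is far below the number of alternatives, a measurement must inform us about alternatives that were not measured.

One approach specifies a covariance matrix and tries to solve the resulting Bayesian control problem. Mes, Powell and Frazier (2011) proposed another. Their hierarchical knowledge-gradient (HKG) policy uses only a family of aggregation functions, obtained for instance by ignoring more and more attributes. They proved consistency and found HKG competitive with covariance-based policies in experiments, particularly when an attribute was categorical. They also noted that they had no rate of convergence, that the hierarchy must be supplied, and that HKG enumerates all alternatives.

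Their proposal raises a basic question: how much is lost by replacing the covariance with a hierarchy? A prior on $D$ categorical attributes has $2^D-1$ variance components, one for each main effect and interaction. An ordering of the attributes represents only $D$ nested subsets. The Bayes-optimal policy knows all the components and may recombine partial solutions in any way, so one might expect its advantage to grow with $D$.

We show that it does not. Let $V_N$ be the optimal expected value, measured from the prior mean, and let $q$ be the smallest number of categories of an attribute. For an explicit quantity $\Lambda$ and a policy that we call learned hierarchical descent (LHD), we prove that as $N,q\to\infty$,

$$
(1-o(1))\,\Lambda\sqrt{2\log\min(q,N)}\;\le\;V^{\mathrm{LHD}}\;\le\;V_N\;\le\;14\,\Lambda\sqrt{2\log N}. \tag{1}
$$

Our contributions are threefold. First, we prove the last inequality in (1), which limits every adaptive policy under every random-effects prior. This is the main result. Second, we show that the lower value is attained without knowing the prior or a hierarchy, and without enumerating alternatives. Third, we give a nonasymptotic version for polynomial budgets, and show that the dependence on $q$ cannot be removed. Our results concern the best use of a hierarchy; they are not guarantees for HKG itself.

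Section 2 reviews related work, and Section 3 gives the model. Section 4 defines the policies, and Section 5 proves the main results. Section 6 contains examples, and Section 7 concludes.

## 2. Literature

For independent alternatives, Guha and Munagala (2007) give constant-factor approximations to the Bayes-optimal policy. For correlated normal beliefs, Frazier et al. (2009) develop a knowledge-gradient policy that requires the covariance. Srinivas et al. (2010) and Contal and Vayatis (2016) bound the distance to the global maximum in terms of information gain. Such bounds are most useful when the budget suffices to approach that maximum.

Wüthrich et al. (2021) consider, as we do, a budget far below the number $M$ of alternatives. Using the prior, they attain a fraction of order $\sqrt{\log N/\log M}$ of the expected maximum. They also show that, over arbitrary normal priors, no prior-independent policy can do so. To our knowledge this is the best earlier multiplicative guarantee covering our priors. With $N$ categories per attribute the fraction is of order $1/\sqrt D$, whereas (1) gives a constant fraction of the optimal policy's value.

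Search guided by a given hierarchy has been analyzed under smoothness assumptions (Bubeck et al., 2011; Slivkins, 2011; Grill et al., 2015) and under hierarchical priors (Hong et al., 2022). That work assumes that the function fits the hierarchy. The product covariances commonly used for categorical inputs (Hutter, 2009; Oh et al., 2019; Wan et al., 2021) are not hierarchical, and they are special cases of our model.

The closest mathematical precedents come from spin glasses. Our prior is the nonhierarchical generalized random energy model of Bolthausen and Kistler (2006). They show that its limiting free energy is a *minimum* over chains of subsets of hierarchical free energies. Their theorem involves no budget, while ours concerns search and involves a *maximum* over chains. For a model that is hierarchical from the outset, Addario-Berry and Maillard (2018) identify the threshold of efficient search as an integral of standard deviations. They attain it by greedy descent, and describe how to estimate internal nodes by averaging leaves. Our descent policy uses these ideas.

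Our upper bound passes through a weighted hypergraph version of the subgraph query problem (Conlon et al., 2019; Feige et al., 2020; Alweiss et al., 2021), in which adding one vertex at a time is the basic strategy. The proof adapts the chain-rule proof of Shearer's inequality (Chung et al., 1986) and the product theorem for decision trees (Nisan et al., 1999; Shaltiel, 2003). It also uses a closure operation in the spirit of Shelah and Spencer (1988). The nonasymptotic bound uses chaining (Talagrand, 2005).

## 3. Model

Write $[k]=\{1,\dots,k\}$. The set of alternatives is $\mathcal X=[q_1]\times\dots\times[q_D]$, with $q=\min_iq_i\ge2$. Measuring $x$ returns $\theta_x$ plus independent centered normal noise of variance $\lambda_x\le\lambda$. A policy $\pi$ chooses $N$ measurements sequentially and then implements an alternative $X$, which need not have been measured. Its value is $V^\pi=\mathbb E^\pi\theta_X$, and

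$$V_N=\sup_\pi V^\pi .$$

This is the objective of Mes et al. (2011). The supremum includes policies that know the prior and have unlimited computing power.

Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change from line to line. Table 1 collects the notation.

| Variable | Description |
|---|---|
| $\nu_S$ | variance of the interaction among the attributes in $S$ |
| $\sigma^2$ | total variance $\sum_S\nu_S$, assumed positive |
| $h=(i_1,\dots,i_G)$ | hierarchy |
| $v_g(h)$ | variance resolved at level $g$ |
| $\Lambda(h)$, $\Lambda$ | score of $h$, and the largest score |
| $\bar q$, $\kappa$ | $\min(q,N)$ and $\log N/\log\bar q$ |
| $\gamma_K$ | expected maximum of $K$ independent standard normals |

Table 1: Notation.

### 3.1 Model Specification

Let $x_S$ be the restriction of $x$ to $S\subseteq[D]$. Our prior is

$$\theta_x=\sum_{\emptyset\ne S\subseteq[D]}\sqrt{\nu_S}\;\xi_{S,x_S}, \tag{2}$$

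where the *effects* $\xi_{S,a}$ are independent standard normals and the $\nu_S\ge0$ are arbitrary. We omit a term common to all alternatives, since it does not affect comparisons.

This class is forced by symmetry. Suppose that the covariance of $\theta_x$ and $\theta_y$ depends only on the set $A$ of attributes on which $x$ and $y$ agree, and is valid for any number of categories. By Möbius inversion it equals $\sum_{S\subseteq A}\nu_S$ for some real numbers $\nu_S$. On $[q]^D$ the covariance matrix has eigenvalues $\sum_{T\supseteq S}\nu_Tq^{D-|T|}$. Letting $q\to\infty$ shows that $\nu_S\ge0$.

### 3.2 Aggregation

A *hierarchy* is a list $h=(i_1,\dots,i_G)$ of distinct attributes. Unlisted attributes are held at a default category. The aggregation function at level $g$ retains $i_1,\dots,i_g$ and ignores the later attributes, so levels are numbered from coarse to fine. Define

$$
v_g(h)=\sum_{S:\ i_g\in S,\ \ i_{g+1},\dots,i_G\notin S}\nu_S,\qquad
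\Lambda(h)=\sum_{g=1}^G\sqrt{v_g(h)},\qquad \Lambda=\max_h\Lambda(h). \tag{3}
$$

Deleting an entry of $h$ does not decrease the variances of the other entries. Inserting an attribute at the front does not change them. Hence the maximum is attained by an ordering of all the attributes. For such an ordering $\sum_gv_g=\sigma^2$, so

$$\sigma\le\Lambda\le\sigma\sqrt D .$$

## 4. Measurement Decision

We first define the policy for a given hierarchy, and then show how to learn the hierarchy.

### 4.1 Hierarchical Descent

The policy $\mathrm{HD}(h,K,J)$ restricts each listed attribute to $K$ categories. For $g=1,\dots,G$ it does the following.

1. For each of the $K$ categories of attribute $i_g$, take $J$ measurements. In each, attributes $i_1,\dots,i_{g-1}$ have their chosen values, and $i_{g+1},\dots,i_G$ are drawn independently and uniformly from their $K$ categories.
2. Fix attribute $i_g$ at the category with the largest sample average.

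The policy implements the resulting alternative. It uses $GKJ$ measurements and no variance parameters.

### 4.2 Learning the Hierarchy

Let $f(B)=\sum_{S\cap B\ne\emptyset}\nu_S$, so that

$$v_g(h)=f(\{i_g,\dots,i_G\})-f(\{i_{g+1},\dots,i_G\}).$$

LHD begins with a pilot that estimates $f$. Put $J_0=\lfloor\sqrt{\bar q}\rfloor$. For each nonempty $B\subseteq[D]$ and each $j\le J_0$, take the alternative $(2j,\dots,2j)$ and the alternative obtained by changing its coordinates in $B$ to $2j-1$. Measure their difference twice. Half the product of the two results has mean $f(B)$. Averaging over $j$ gives an estimate $\hat f(B)$, and hence estimates $\hat v_g(h)$.

Among hierarchies with all $\hat v_g\ge J_0^{-1/4}$, including the empty list, LHD selects one, $\hat h$, that maximizes $\sum_g\sqrt{\hat v_g}$. It then runs $\mathrm{HD}(\hat h,K,J)$ with

$$J=\lceil\log^4\bar q\rceil,\qquad K=\lfloor\bar q/(2DJ)\rfloor,$$

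using only categories that did not appear in the pilot. For large $\bar q$ there are enough categories and measurements. Dynamic programming over subsets finds $\hat h$, so the policy needs $O(D(N+2^D))$ operations in all.

### 4.3 Remarks

At level $g$, descent gains about $\sqrt{2v_g\log K}$, which explains the lower bound in (1). The upper bound is harder because descent cannot imitate a general policy.

For example, place $D=2^d$ attributes at the leaves of a binary tree, with one interaction for each node. At each node, combine two lists of $\sqrt N$ partial solutions and keep the best $\sqrt N$ of the $N$ combinations, as in the algorithm of Wagner (2002). Every effect of the final alternative then lies in its top $N^{-1/2}$ fraction. In any ordering, the last attribute completes $d+1$ effects at once, so descent would need about $N^{(d+1)/2}$ trials to match them all.

We show instead that, after discarding effects that carry at most a third of the value, the remaining effects fit an ordering. The ordering is built one scale of effect size at a time, from the order in which the policy narrows down the attributes.

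## 5. Optimality Results

Theorem 1 bounds the value of every policy, and Corollary 2 concludes that LHD is nearly optimal. Theorem 3 and Corollary 4 are their nonasymptotic counterparts. The supporting results are proved in the appendices.

**Theorem 1** *For each $D$ there is an $N_0(D)$ such that, for all $N\ge N_0(D)$, all priors (2), all numbers of categories and all noise variances,*

$$V_N\le14\,\Lambda\sqrt{2\log N}.$$

**Proof** Count the implementation decision as one more measurement. We continue to write $N$ for the total, since the bound below leaves room for this change. Let a measurement of $x$ reveal every effect $\xi_{S,x_S}$, which can only help the policy. For each $S$, at most $N$ effects are revealed.

Define $z(c)$ by $\mathbb P(\xi>z(c))=N^{-c}$. Then $z(0)=-\infty$ and $z(c)\le\sqrt{2c\log N}$. Let $\eta=2^{-D-4}$, and let $\hat c_S$ be the largest $c\in\{0,\eta,2\eta,\dots,1\}$ with $\xi_{S,X_S}>z(c)$. Except with probability $2^DN^{-\eta}$, no revealed effect exceeds $z(1+\eta)$, and then

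$$\theta_X\le\sqrt{2\log N}\sum_S\sqrt{\nu_S(\hat c_S+\eta)}. \tag{4}$$

For a fixed grid vector $c$, let $H_c$ be the game of Appendix B with one edge of cost $c_S$ for each $S$ with $c_S>0$. A player of this game can simulate the policy. It labels each attribute's categories in order of first use. When a new effect is needed, it probes the corresponding pair and draws a normal variable conditioned to lie above $z(c_S)$ if the pair is open, and below otherwise. Effects with $c_S=0$ are drawn directly.

The player wins whenever $\hat c=c$. Thus $\mathbb P(\hat c=c)\le p_N(H_c)$, which tends to zero unless the deficit $\delta(H_c)$ is zero.

The grid is finite. So outside an event whose probability tends to zero at a rate depending only on $D$, inequality (4) holds and $\delta(H_{\hat c})=0$. Lemma 10 and the bound $\sum_S\sqrt{\nu_S}\le2^{D/2}\sigma$ then give

$$\theta_X\le(13.25\,\Lambda+\sigma/4)\sqrt{2\log N}\le13.5\,\Lambda\sqrt{2\log N}.$$

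Finally, $|\theta_X|$ is at most $2^{D/2}\sigma$ times the largest absolute revealed effect, whose second moment is at most $C\log(2^DN)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(\sigma\sqrt{\log N})$, uniformly over priors and policies. ■

**Corollary 2** *Fix $D$, the variances $\nu_S$ and the noise bound $\lambda$. As $N,q\to\infty$,*

$$V^{\mathrm{LHD}}\ge(1-o(1))\,\Lambda\sqrt{2\log\bar q}\ \ge\ \frac{1-o(1)}{14\sqrt\kappa}\,V_N .$$

*In particular, if $q\ge N$, then LHD asymptotically earns at least $1/14$ of the Bayes-optimal value.*

**Proof** The $J_0$ terms averaged in $\hat f(B)$ use disjoint categories, so they are independent. Their variances are bounded. With probability tending to one, every $\hat v_g(h)$ is therefore within $J_0^{-1/3}$ of $v_g(h)$.

On this event, for large $\bar q$, the eligible hierarchies are exactly those with all $v_g(h)>0$. One of these is optimal, and there are finitely many hierarchies, so $\Lambda(\hat h)=\Lambda$.

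The effects used in the descent are independent of the pilot. Since $J/\log^3(2K)\to\infty$, Proposition 6 gives conditional value at least $(\Lambda-o(1))\gamma_K$ on this event. On its complement, the conditional value is at least $-C\sigma\sqrt{D\log K}$. The first inequality follows from $\gamma_K\sim\sqrt{2\log\bar q}$, and the second from Theorem 1. ■

**Theorem 3** *For all $N,D\ge1$, all priors (2), all numbers of categories and all noise variances,*

$$V_N\le C\,\Lambda\,\log^{3/2}(2D)\sqrt{\log(2ND)}.$$

**Proof** Normalize $\sigma=1$. As before, reveal all effects of each measured alternative and count the implementation decision as a measurement. Write the measurements as $x^1,\dots,x^N$, with $X=x^N$. Let

$$B_n=\{i:x_i^n=X_i\},\qquad \tau(S)=\min\{n:S\subseteq B_n\}.$$

Thus $\xi_{S,X_S}$ is first revealed at time $\tau(S)$.

We use the family $\mathcal S$, the number $\bar j$ and the sets $A_n(\phi)$ of Appendix C. Let $\phi_0=\emptyset$. For $1\le j\le\bar j$, let $\phi_j$ be the union of the records supplied by Lemma 11 for levels $1,\dots,j$. Obtain $\phi_{\bar j+1}$ by adding the $D$ pairs $(\tau(\{i\}),\{i\})$. Then

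$$|\phi_j|\le k_j:=\lceil C2^j\Lambda\log(2D)\rceil .$$

The families $\mathcal P_j=\{S\neq\emptyset:S\subseteq A_{\tau(S)}(\phi_j)\}$ increase from the empty family to the family of all nonempty sets. Consequently $\theta_X=\sum_{j=1}^{\bar j+1}Z_j$, where

$$Z_j=\sum_{S\in\mathcal P_j\setminus\mathcal P_{j-1}}\sqrt{\nu_S}\,\xi_{S,X_S},\qquad \sum_{S\in\mathcal P_j\setminus\mathcal P_{j-1}}\nu_S\le2^{1-j}\Lambda .$$

Now fix deterministic records $\phi'\subseteq\phi$. Select the effect $\xi_{S,x^n_S}$ at time $n$ if the following conditions hold:

- it has not been revealed before;
- $S\subseteq A_n(\phi)$ and $S\not\subseteq A_n(\phi')$;
- for each $i\in S$ we have $x_i^n=x_i^{n'}$, where $n'$ is the first time at which $i\in A_{n'}(\phi)$.

Selection is decided before the effect is seen. Let $Z$ be the sum of the selected terms $\sqrt{\nu_S}\xi_{S,x_S^n}$, and let $\Gamma$ be the sum of their variances. Successive conditioning gives $\mathbb E\exp(bZ-b^2\Gamma/2)=1$ for every $b$.

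When $(\phi',\phi)=(\phi_{j-1},\phi_j)$, the selected terms are exactly those of $Z_j$. This pair takes at most $R_j=(N|\mathcal S|+1)^{2k_j}$ values. Summing over them gives $\mathbb E\exp(bZ_j-b^22^{-j}\Lambda)\le R_j$. Jensen's inequality and optimization over $b>0$ yield

$$\mathbb EZ_j\le\sqrt{2^{2-j}\Lambda\log R_j}\le C\Lambda\sqrt{\log(2D)\log(2ND)}.$$

There are at most $C\log(2D)$ values of $j$. ■

**Corollary 4** *There is an absolute constant $C$ with the following property. For every prior (2) there is a hierarchy $h$ such that, for all $N\ge(2D(1+\lambda/\sigma^2))^C$, descent with $K=\min(q,\lfloor\sqrt N\rfloor)$ and $J=\lfloor\sqrt N/D\rfloor$ satisfies*

$$V^{\mathrm{HD}}\ge\frac{V_N}{C\sqrt\kappa\,\log^{3/2}(2D)} .$$

**Proof** From an optimal hierarchy, delete all entries with $v_g<\sigma^2/(4D^2)$. The resulting $h$ has $\Lambda(h)\ge\Lambda-\sigma/2$, and all its variances are at least $\sigma^2/(4D^2)$. Proposition 6 applies with $\varepsilon=1/4$ and gives

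$$V^{\mathrm{HD}}\ge\Lambda\gamma_K/4\ge\Lambda\sqrt{\log\bar q}/C.$$

Now apply Theorem 3. ■

## 6. Examples

We compute $\Lambda$ for two standard priors, and then examine which losses in (1) are unavoidable.

### 6.1 Nested and Product Covariances

Let $\nu_S=1/D$ for $S=[1],\dots,[D]$, and zero otherwise. The natural ordering has score $\sqrt D$, and its reverse has score $1$. The choice of hierarchy can therefore change the score by a factor $\sqrt D$.

For the product covariance $\prod_{i:x_i\ne y_i}\rho_i$, with $0\le\rho_i<1$, we have

$$v_g(h)=(1-\rho_{i_g})\prod_{g'>g}\rho_{i_{g'}}.$$

Since $\sqrt{1-\rho}/(1-\sqrt\rho)$ increases with $\rho$, exchanging adjacent entries shows that it is optimal to list the attributes by increasing $\rho_i$. This agrees with the advice of Mes et al. (2011) to retain the most important attributes at the coarsest levels.

### 6.2 Interactions of Low Order

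If $\nu_S=0$ whenever $|S|>k$, the constant $14$ can be replaced by $\sqrt k+o(1)$. In a game with zero deficit, a union bound shows that the edges inside any vertex set $A$ have total cost at most $|A|$. Some vertex of $A$ therefore meets such edges of total cost at most $k$. Place it last and repeat. The Cauchy–Schwarz inequality gives Lemma 10 with constant $\sqrt k$, and we let $\eta\to0$ in the proof of Theorem 1.

The constant cannot be $1$. Take $D=2$, $q\ge N$, $\nu_{\{1\}}=\nu_{\{2\}}=1$ and $\nu_{\{1,2\}}=2$, so that $\Lambda=1+\sqrt3$. Estimate $K=N^{1-o(1)}$ main effects of each attribute by averaging over $\lceil\log^2N\rceil$ reserved categories of the other. Keep the best $\lfloor\sqrt K\rfloor$ of each, and measure every resulting pair $\lceil\log^2N\rceil$ times.

In units of $\sqrt{2\log N}$, each retained main effect is at least $1/\sqrt2-o(1)$ with high probability, and the best interaction is $\sqrt2-o(1)$. The total tends to $2\sqrt2>\Lambda$.

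### 6.3 Few Categories

The factor $\sqrt\kappa$ remains even if descent may fix several attributes at once and has no sampling error. An *exact block descent* partitions the attributes into ordered blocks. For a block of $b$ attributes, it is told the exact cell means for $\min(N,q^b)$ prespecified settings of that block, and it keeps the best.

**Proposition 5** *Let $k\ge2$ and $D=k^2$. Give every attribute $q$ categories, and let $N=q^{k+1}$, so that $\kappa=k+1$. Spread a total variance of $1$ equally over the sets of size $k$. For fixed $\lambda$ and large $q$, every exact block descent has value at most $CV_N/\sqrt\kappa$.*

**Proof** Since $\theta$ is a sum of functions of $k$ attributes, inclusion–exclusion expresses each $\theta_x$ through alternatives with at most $k$ coordinates different from $1$. The sum of the absolute coefficients is bounded in terms of $D$. There are at most $2^Dq^k$ such alternatives. Measuring each $\lfloor q/2^D\rfloor$ times estimates $\theta$ with expected uniform error $o(1)$. Hence $V_N=\mathbb E\max_x\theta_x-o(1)$.

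Greedy selection gives at least $q^{D/2}/2^D$ alternatives, any two of which agree in at most $D/2$ coordinates. Their correlations are at most $2^{-k}$. By Slepian's comparison with equicorrelated normals, $V_N\ge k\sqrt{\log q}/C$.

As in Appendix A, the increments of the cell means are independent across blocks. A block of size $b$ and increment variance $s$ therefore gains at most $\sqrt{2s\min(b,k+1)\log q}$ in expectation. With $j$ attributes still free, the cell mean has variance at most $(1-j/D)^k+1/q\le2e^{-j/k}$ for large $q$.

Group the blocks by $l=\lfloor j/k\rfloor$, where $j$ counts the attributes after the block. Within group $l$, the variances sum to at most $2e^{-l}$, and the numbers $\min(b,k+1)$ sum to at most $2k$. By the Cauchy–Schwarz inequality, the total gain is at most $\sum_l\sqrt{8e^{-l}k\log q}\le C\sqrt{k\log q}$. ■

## 7. Conclusions

For large budgets and many categories, we have determined the Bayes-optimal value within an absolute constant for every normal random-effects prior. Aggregation by ignoring attributes attains this order even when the prior has no hierarchical structure, and a suitable hierarchy can be learned at negligible cost.

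The guarantees concern the gain over the prior mean. They do not assert a small opportunity cost, which is generally unattainable at these budgets. The threshold $N_0(D)$ comes from a limiting argument and is not explicit, and at polynomial budgets we assume that the hierarchy is given. It remains open whether the logarithmic factor in Corollary 4 can be removed, and whether a good hierarchy can be learned from polynomially many measurements. The best asymptotic constant in Theorem 1 lies between $2\sqrt2/(1+\sqrt3)$ and $14$.

## Appendix A.

This appendix bounds the value of hierarchical descent.

**Proposition 6** *Let $2\le K\le q$ and $0<\varepsilon\le1$, and suppose that $v_g(h)\ge v>0$ for all $g$. If*

$$J\ge C\varepsilon^{-8}D^9\log^3(2K)\,(\sigma^2+\lambda)/v,$$

*then $\mathrm{HD}(h,K,J)$ has value at least $(\Lambda(h)-\varepsilon\sigma)\gamma_K$.*

**Proof** Work on the grid $[K]^G$ used by the policy, and let $\theta^g$ be the average of $\theta$ over the attributes after position $g$. First consider exact descent, which maximizes $\theta^g$ at stage $g$.

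On each array of effects, these averages are nested orthogonal projections. The fields $\theta^g-\theta^{g-1}$ are therefore independent, and the first $g-1$ choices are independent of the $g$th field. For fixed earlier choices, its $K$ values are distributed as $s_g(Z_a-\bar Z)$, where the $Z_a$ are independent standard normals with average $\bar Z$, and

$$s_g^2=\sum_{S\ni i_g}\nu_SK^{-|S\cap\{i_{g+1},\dots,i_G\}|}\ge v_g(h).$$

Exact descent thus has value $\gamma_K\sum_gs_g\ge\gamma_K\Lambda(h)$.

Put $\ell=\log(2K)$, and let $\Delta$ be the gap between the two largest $Z_a$. Shifting the largest coordinate and applying Jensen's inequality gives

$$\mathbb P(\Delta>t)=\mathbb E\,e^{-t\max_aZ_a-t^2/2}\ge e^{-t\gamma_K-t^2/2}.$$

Hence $\mathbb P(\Delta\le t)\le Ct\sqrt\ell$ for $0<t\le1$.

Let $\Theta$ be the maximum of $|\theta|$ on the grid, so that $\mathbb E\Theta^2\le C\sigma^2D\ell$. Generate the measurements for every cell in advance. Given $\theta$, the error of a sample average is sub-Gaussian with variance parameter $(\Theta^2+\lambda)/J$. At any stage of the exact path, the largest absolute error therefore has mean at most $C\ell\sqrt{D(\sigma^2+\lambda)/J}$.

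The two descents agree if, at each stage, the gap exceeds $t\sqrt v$ and all errors are at most $t\sqrt v/2$. They disagree with probability at most

$$p=CD\Big(t\sqrt\ell+\frac{\ell}{t}\sqrt{\frac{D(\sigma^2+\lambda)}{Jv}}\Big).$$

Take $t$ to be a small constant times $\varepsilon^2/(D^2\sqrt\ell)$. With a large enough constant in the hypothesis on $J$, this makes $p$ an arbitrarily small constant times $\varepsilon^2/D$. The expected loss is then at most $2\sqrt{p\,\mathbb E\Theta^2}\le\varepsilon\sigma\gamma_K$, because $\gamma_K\ge\sqrt\ell/C$. ■

## Appendix B.

This appendix proves the lemmas behind Theorem 1.

A *game* $H=(I,E,c)$ has finite sets $I$ of vertices and $E$ of edges. Each edge $e$ has a nonempty vertex set $S_e\subseteq I$ and a cost $c_e\in(0,1]$. Different edges may have the same vertex set. Each pair $(e,a)$ with $a\in[N]^{S_e}$ is independently *open* with probability $N^{-c_e}$.

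The player probes distinct pairs adaptively, at most $N$ for each edge. It wins if, for some $x\in[N]^I$, all pairs $(e,x_{S_e})$ have been probed and are open. Let $p_N(H)$ be the optimal winning probability, and define the *deficit*

$$\delta(H)=\liminf_{N\to\infty}\big(-\log_Np_N(H)\big).$$

For $F\subseteq E$ write $c(F)=\sum_{e\in F}c_e$, and similarly for other functions on edges. Clearly $0\le\delta(H)\le c(E)$. Randomization does not help the player. Deleting edges cannot increase the deficit, since the player can simulate the deleted edges.

**Lemma 7** *Suppose that one strategy plays several games on disjoint sets of pairs, respecting the budget of each, and possibly probes other pairs as well. Let $U_j(t)$ be the optimal probability of winning game $j$ from its position at time $t$. Then $\prod_jU_j(t)$ is a supermartingale. A single pair that must be probed and found open may be counted as a game.*

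**Proof** A probe changes at most one factor, and its outcome is independent of the past. By optimality, the conditional expectation of that factor cannot increase. ■

The next lemma summarizes an optimal strategy by set functions $\psi_r$. Informally, $\psi_r(A)$ is the surprise, after $r$ periods, of winning with the realized labels on $A$. We write

$$\psi_r(B\mid A)=\psi_r(A\cup B)-\psi_r(A).$$

Given a partition of $E$ into *batches* $\mathcal B_1,\dots,\mathcal B_m$ and sets $A\subseteq B\subseteq I$, define two further objects.

- The game $H_{r,A,B}$ has vertex set $B\setminus A$. Its edges are those $e\in\mathcal B_1\cup\dots\cup\mathcal B_r$ with $S_e\subseteq B$ and $S_e\not\subseteq A$. They keep their costs and have vertex sets $S_e\setminus A$.
- The set $L_{r,A}$ consists of those $e\in\mathcal B_r$ with $S_e\subseteq A$.

**Lemma 8** *Let $H$ be a game and let $u:E\to[0,1]$. There are batches with $u(\mathcal B_r)<7$ and $m-1\le u(E)/6$, and nondecreasing real set functions $\psi_0,\dots,\psi_m$, such that:*

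*(a) $\psi_0(\emptyset)\le\delta(H)+m-1$ and $\psi_m\equiv0$.*

*(b) $\psi_s(B\mid A')\le\psi_r(B\mid A)$ whenever $r\le s$ and $A\subseteq A'$.*

*(c) $\psi_r(S_e\mid\emptyset)\le1$ for $e\in\mathcal B_r$.*

*(d) If $r\ge1$, $A\subseteq B$, and $\psi_{r-1}(\{i\}\mid A)>0$ for all $i\in B\setminus A$, then*

$$\psi_{r-1}(A)-\psi_r(A)\ge\delta(H_{r,A,B})+c(L_{r,A}).$$

**Proof** The case $E=\emptyset$ is trivial. Otherwise we proceed in four steps.

*Step 1: fixing a schedule.* Restrict $N$ to a subsequence on which $p_N(H)=N^{-\delta(H)+o(1)}$. Take a deterministic optimal strategy, padded with idle steps to length $T=|E|N$, and let $\mathcal F_t$ be its history. When it wins, select a winning vector $X$ as a function of the history.

For some order of $E$, the probability of winning with the pairs of $X$ probed in that order is at least $p_N(H)/|E|!$. Pass to a subsequence on which this order is constant. Cut it into consecutive batches, closing a batch as soon as its $u$-weight reaches $6$. The remainder, possibly empty, is $\mathcal B_m$. This gives the stated bounds on the batches.

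Next fix the most likely times $t_1<\dots<t_{m-1}$ at which the last pairs of the closed batches are probed. Put $t_0=0$ and $t_m=T$. We obtain a winning event $\mathcal W$ with

$$\mathbb P(\mathcal W)\ge N^{-\delta(H)-(m-1)-o(1)}, \tag{5}$$

on which the pairs of $X$ belonging to $\mathcal B_r$ are probed during $(t_{r-1},t_r]$. Let $\mathbb Q=\mathbb P(\cdot\mid\mathcal W)$, and define

$$P_r(A,y)=\mathbb P(\mathcal W,\,X_A=y\mid\mathcal F_{t_r}),\qquad \psi^N_r(A)=-\log_NP_r(A,X_A).$$

On $\mathcal W$ these functions are nonnegative and nondecreasing, and they satisfy (a) up to $o(1)$.

*Step 2: properties (b) and (c).* The quantity $N^{-\psi_r^N(B\mid A)}$ is the $\mathbb Q$-probability of the realized $X_B$ given $(\mathcal F_{t_r},X_A)$. For $r\le s$ and $A\subseteq A'$, condition on $(\mathcal F_{t_s},X_{A'})$ and sum over the values of $X_B$. This gives

$$\mathbb E_{\mathbb Q}\,N^{\psi_s^N(B\mid A')-\psi_r^N(B\mid A)}\le1 .$$

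For $e\in\mathcal B_r$, at most $N$ values of $X_{S_e}$ are possible given $\mathcal F_{t_r}$. Hence $\mathbb E_{\mathbb Q}N^{\psi_r^N(S_e\mid\emptyset)}\le N$. Similarly, $\mathbb E_{\mathbb Q}N^{\psi_r^N(I)}\le N^{|I|}/\mathbb P(\mathcal W)$.

By Markov's inequality, for each fixed $\varepsilon>0$, with $\mathbb Q$-probability tending to one, (b) and (c) hold up to $\varepsilon$ and all $\psi^N_r$ are bounded by a constant depending only on $H$ and $u$.

*Step 3: property (d).* Fix $r,A,B$ and $\varepsilon>0$. Write

$$H'=H_{r,A,B},\qquad L=L_{r,A},\qquad t=t_{r-1},\qquad \beta=\delta(H')+c(L)-\varepsilon .$$

Let $\mathcal Z\subseteq\mathcal W$ be the event that

$$\psi^N_{r-1}(\{i\}\mid A)\ge\varepsilon\ \text{ for all } i\in B\setminus A,\qquad P_r(A,X_A)\le N^\beta P_{r-1}(A,X_A). \tag{6}$$

We claim that $\mathbb Q(\mathcal Z)\to0$. Fix $\alpha>0$, and call $y\in[N]^A$ *exceptional* if

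$$\mathbb P(\mathcal Z,\,X_A=y\mid\mathcal F_t)\ge\alpha P_{r-1}(A,y)>0 .$$

Summing over $y$ gives

$$\mathbb P(\mathcal Z)\le\alpha\,\mathbb P(\mathcal W)+\mathbb P(\text{some $y$ is exceptional}).$$

By (5), it suffices to show that the last probability decays faster than every power of $N$.

Fix a history up to time $t$ and an exceptional $y$. On $[N]^{B\setminus A}$ define the measure

$$\mu(a)=\mathbb P(\mathcal Z,\,X_A=y,\,X_{B\setminus A}=a\mid\mathcal F_t)\,/\,P_{r-1}(A,y).$$

Its mass lies in $[\alpha,1]$. By the first condition in (6), each value of each coordinate has mass at most $N^{-\varepsilon}$.

Fix an integer $R$. Independently of the game, color each label of each vertex in $B\setminus A$ independently and uniformly with one of $R$ colors. Let $\mu_j$ be the mass of the tuples whose labels all have color $j$, and put $\alpha'=\alpha R^{-|I|}/2$. Then $\mathbb E\mu_j\ge2\alpha'$. Tuples that differ in every coordinate are colored independently, so $\operatorname{Var}\mu_j\le|I|N^{-\varepsilon}$. For large $N$, Chebyshev's inequality shows that, with probability at least $1/2$, all $R$ masses are at least $\alpha'$.

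For each color $j$, form a copy $H'_{y,j}$ of $H'$. Identify its pairs whose labels all have color $j$ with the corresponding pairs of $H$, using the labels $y$ on $A$. Its other pairs are never probed. Every edge of $H'$ has a vertex outside $A$, so for fixed $y$ these $R$ games use disjoint pairs. Let $U_{y,j}$ be the optimal winning probability of $H'_{y,j}$ at time $t$.

Fix the coloring. Let $\mathcal G_j$ be the event that, by time $t_r$, the game $H'_{y,j}$ is won and all pairs $(e,y_{S_e})$ with $e\in L$ have been found open. The latter pairs are unprobed at time $t$, because $P_{r-1}(A,y)>0$. Lemma 7 therefore gives

$$\mathbb P(\mathcal G_j\mid\mathcal F_t)\le U_{y,j}N^{-c(L)} .$$

Every outcome counted by $\mu_j$ lies in $\mathcal G_j$ and satisfies the second condition in (6). Conditioning on $\mathcal F_{t_r}$ gives

$$
\mu_jP_{r-1}(A,y)\le\mathbb E\Big[\mathbf 1_{\mathcal G_j}\,\mathbf 1_{\{P_r(A,y)\le N^\beta P_{r-1}(A,y)\}}\,P_r(A,y)\,\Big|\,\mathcal F_t\Big]
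\le N^\beta P_{r-1}(A,y)\,\mathbb P(\mathcal G_j\mid\mathcal F_t).
$$

Thus $\mu_j\ge\alpha'$ implies $U_{y,j}\ge\alpha'N^{\varepsilon-\delta(H')}$.

On the other hand, for every fixed $y$ and coloring, and for large $N$, Lemma 7 and the definition of the deficit give

$$\mathbb E\prod_{j=1}^RU_{y,j}\le p_N(H')^R\le N^{R(\varepsilon/2-\delta(H'))}.$$

Markov's inequality and a union bound over $y$ now yield

$$\mathbb P(\text{some $y$ is exceptional})\le2(\alpha')^{-R}N^{|I|-R\varepsilon/2}.$$

Since $R$ is arbitrary, the claim follows.

*Step 4: passing to the limit.* There are finitely many choices of indices and sets. We may therefore let $\varepsilon$ tend to zero slowly and choose, for each large $N$, an outcome in $\mathcal W$ that satisfies all the conclusions of Step 2 and avoids all the events $\mathcal Z$. The resulting numbers $\psi_r^N(A)$ are bounded. Any subsequential limit satisfies (a)–(d). ■

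**Lemma 9** *Let $H$ be a game and let $u:E\to[0,1]$. There are sets $A_0\subseteq\dots\subseteq A_m=I$ and a partition $E=L\cup E_1\cup\dots\cup E_m$ with the following properties.*

*(i) Each $e\in E_r$ has $S_e\subseteq A_r$ and $S_e\not\subseteq A_{r-1}$.*

*(ii) For each $i\in A_r\setminus A_{r-1}$, the edges of $E_r$ containing $i$ have total $u$-weight at most $13$.*

*(iii) Let $H_r$ be the game on $A_r\setminus A_{r-1}$ with edges $E_r$ and vertex sets $S_e\setminus A_{r-1}$. Then*

$$c(L)+\sum_{r=1}^m\delta(H_r)\le\delta(H)+u(E)/3 .$$

**Proof** Apply Lemma 8. Let $M_r$ be the set of vertices whose edges in the first $r$ batches have total $u$-weight at least $6$, so that $M_0=\emptyset$. Define the closure

$$A_r=\{i:\psi_r(\{i\}\mid M_r)=0\}\supseteq M_r .$$

By (b) these sets increase, and by (a) $A_m=I$. Adding vertices one at a time and using (b) gives $\psi_r(A_r)=\psi_r(M_r)$. For $i\notin A_r$ it follows that

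$$\psi_r(A_r\cup\{i\})\ge\psi_r(M_r\cup\{i\})>\psi_r(A_r). \tag{7}$$

For $e\in\mathcal B_s$, let $r$ be the first index with $S_e\subseteq A_r$. Put $e$ in $E_r$ if $r\ge s$, and in $L$ otherwise. Then (i) holds, $H_r=H_{r,A_{r-1},A_r}$, and $L$ is the disjoint union of the sets $L_{r,A_{r-1}}$.

A vertex outside $A_{r-1}$ meets weight less than $6$ in the first $r-1$ batches, and less than $7$ in batch $r$. This proves (ii).

By (7), property (d) applies with $A=A_{r-1}$ and $B=A_r$. Summing over $r$ and using $\psi_m\equiv0$ gives

$$
\begin{aligned}
c(L)+\sum_r\delta(H_r)&\le\sum_{r=1}^m\big[\psi_{r-1}(A_{r-1})-\psi_r(A_{r-1})\big]\\
&=\psi_0(A_0)+\sum_{r=1}^m\big[\psi_r(A_r)-\psi_r(A_{r-1})\big]\\
&\le\delta(H)+u(E)/6+\sum_{r=1}^m\psi_r(M_r\mid M_{r-1}).
\end{aligned}
$$

It remains to bound the last sum by $u(E)/6$. For $i\in M_m$, let $r(i)$ be the first index with $i\in M_{r(i)}$. Order these vertices by $r(i)$, breaking ties arbitrarily, and put

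$$b_i=\psi_{r(i)}\big(\{i\}\mid\text{the vertices before }i\big)\ge0 .$$

The last sum equals $\sum_ib_i$.

For $e\in\mathcal B_s$, let $T_e=\{i\in S_e\cap M_m:r(i)\ge s\}$. By (b), each $b_i$ with $i\in T_e$ is at most $\psi_s(\{i\}\mid\text{the vertices of $T_e$ before }i)$. These terms telescope, so monotonicity and (c) give

$$\sum_{i\in T_e}b_i\le\psi_s(T_e\mid\emptyset)\le1 .$$

Multiply by $u_e$ and sum over $e$. By the definition of $r(i)$, each $b_i$ receives a coefficient of at least $6$. Hence $\sum_ib_i\le u(E)/6$. ■

**Lemma 10** *Let $\delta(H)=0$, and let $\nu_e\ge0$ for $e\in E$. There is an ordering of $I$ such that*

$$\sum_e\sqrt{\nu_ec_e}\le13.25\sum_{i\in I}\Big(\sum_{e:\ i\text{ is last in }S_e}\nu_e\Big)^{1/2}.$$

**Proof** Delete the edges with $\nu_e=0$. Put $a_e=\sqrt{\nu_ec_e}$. Let the *scale* $w_e$ be the integer power of $2$ with $w_e/2<\sqrt{\nu_e/c_e}\le w_e$. Then

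$$a_e\le w_ec_e\le w_e,\qquad w_ea_e\le2\nu_e. \tag{8}$$

We prove the following statement for games of arbitrary deficit. If $W\ge0$ bounds all the scales, there are an ordering and a set of retained edges such that:

1. The discarded edges have total $a$-weight at most $W\delta(H)+a(E)/3$.
2. For each vertex $i$ and scale $w$, the retained edges of scale $w$ whose last vertex is $i$ have total $a$-weight at most $13w$.

We use induction on the number of distinct scales, the case without edges being trivial. We may take $W$ to be the largest scale. Let $F$ be the set of edges of that scale, and apply Lemma 9 with $u_e=a_e/W$ on $F$ and $u_e=0$ elsewhere.

Discard $L$ and retain $F\setminus L$. Apply the induction hypothesis to each $H_r$ with the edges of $F$ deleted, which does not increase its deficit. Order $A_0$ arbitrarily, and follow it by the orderings obtained for $H_1,\dots,H_m$.

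By (i), an edge of $E_r$ has the same last vertex in $H$ as in $H_r$. Property 2 therefore follows from (ii) at scale $W$, and from the induction hypothesis at smaller scales. By (8) and (iii), the discarded weight is at most

$$Wc(L)+\sum_r\Big[W\delta(H_r)+\frac{a(E_r\setminus F)}3\Big]\le W\delta(H)+\frac{a(F)}3+\frac{a(E\setminus F)}3 .$$

This proves property 1 and completes the induction.

When $\delta(H)=0$, at least two thirds of $a(E)$ is retained. Fix a vertex $i$, and let $\alpha_w\le13w$ be the retained weight of scale $w$ with last vertex $i$. The scales below $w$ sum to at most $w$, so by (8),

$$\Big(\sum_w\alpha_w\Big)^2=\sum_w\alpha_w\Big(\alpha_w+2\sum_{w'<w}\alpha_{w'}\Big)\le39\sum_ww\,\alpha_w\le78\sum_{e:\ i\text{ is last in }S_e}\nu_e .$$

Take square roots and sum over $i$. The result follows from $\tfrac32\sqrt{78}<13.25$. ■

## Appendix C.

This appendix supplies the records used in Theorem 3. Assume $\sigma=1$, and put $\bar j=\lceil\log_2(2D)\rceil$. Given a family $\mathcal S$ of subsets of $[D]$, a *record* is a set $\phi\subseteq[N]\times\mathcal S$. Let

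$$A_n(\phi)=\bigcup\{T:(n',T)\in\phi,\ n'\le n\}.$$

**Lemma 11** *There is a family $\mathcal S$ of at most $(2ND)^C$ sets, containing the singletons and depending only on $N$ and the variances $\nu_S$, with the following property. Let $B_1,\dots,B_N\subseteq[D]$ with $B_N=[D]$, and let $\tau(S)=\min\{n:S\subseteq B_n\}$. For each $1\le j\le\bar j$ there is a record $\phi$ such that $T\subseteq B_n$ for all $(n,T)\in\phi$, and*

$$|\phi|\le C2^j\Lambda\log(2D),\qquad\sum_{S\not\subseteq A_{\tau(S)}(\phi)}\nu_S\le2^{-j}\Lambda .$$

**Proof** Partition $[0,1)$ into intervals of lengths $\nu_S$, and let $S(\omega)$ be the set whose interval contains $\omega$. Order the points by $\tau(S(\omega))$, breaking ties by $\omega$. Put $s=2^{-j}$.

Call attribute $i$ *full* if $\{\omega:i\in S(\omega)\}$ has measure at least $s^2$. In that case let $Y_i$ be its initial segment of measure $s^2$. Otherwise let $Y_i$ be the whole set. Put $Y=\bigcup_iY_i$.

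Order the full attributes by the position at which $Y_i$ ends, and put the other attributes last. Apart from endpoints, if $\omega\in Y$ and $i$ is the last attribute of $S(\omega)$, then $\omega\in Y_i$. The measure of such points is thus at most $s^2$. It is also at most the variance $v_g$ of attribute $i$ in this ordering, and hence at most $s\sqrt{v_g}$. Therefore $Y$ has measure at most $s\Lambda$.

Suppose that a finite set $\Phi$ meets $Y_i$ for every full $i$, and define

$$\phi=\{(\tau(S(\omega')),S(\omega')):\omega'\in\Phi\}.$$

If $\omega\notin Y$, then every $i\in S(\omega)$ is full and $Y_i$ precedes $\omega$. Hence $S(\omega)\subseteq A_{\tau(S(\omega))}(\phi)$. This gives the required variance bound.

It remains to choose a small $\Phi$ from a fixed short list. Over all sequences $(B_n)$ and all $j$, at most $2^{ND}\bar j(D+1)$ sets $Y_i$ and $Y$ arise. By Hoeffding's inequality and a union bound, there is a list of at most $(2ND)^C$ points in which the frequency of each such set is within $4^{-\bar j}/2$ of its measure. Let $\mathcal S$ consist of the singletons and the sets $S(\omega)$ for the listed points.

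If no attribute is full, take $\Phi=\emptyset$. Otherwise, since $\Lambda\ge1$, each full $Y_i$ contains a fraction at least

$$\frac{s^2/2}{2s\Lambda}=\frac s{4\Lambda}$$

of the listed points in $Y$. Draw $\lceil4\Lambda\log(2D)/s\rceil$ of those points independently. With probability at least $1/2$ they meet every full $Y_i$, which provides $\Phi$. ■
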